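# REGULARIZATION AND SAMPLING OF STOCHASTIC EQUILIBRIUM CONSTRAINTS: A SHORT PROOF OF THE CHEN–SUN–WETS CONVERGENCE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun and Wets approximate a mathematical program with set-valued market share constraints by regularizing the consumers' choice problem and sampling the consumers. For bounded Lipschitz utilities, and provided the regularized problems have feasible points near the true solution set, they show that the approximate solutions approach that set almost surely when first the sample size $N\to\infty$ and then the regularization parameter $\varepsilon\downarrow0$. We give a short, self-contained proof based on the skew-symmetry of the complementarity matrix. It needs no closed form solution, set-valued convergence theory or central limit theorem. Under the same hypotheses it yields convergence uniformly over $N\ge1/\varepsilon$. An example shows that the inner limit in the original statement has to be read as an upper limit.

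**Key words.** Stochastic equilibrium constraints, skew-symmetric linear complementarity problem, weak compactness, sample average approximation, regularization.

**AMS subject classifications.** 90C33, 90C15.

## 1. Introduction

A consumer who is indifferent between several products has many optimal choices, so the market shares predicted by a demand model form a set. Fitting such a model to observed shares, as in the pure characteristics model of Berry and Pakes [3], leads to the problem

$$
\min_{x\in X} f(x)\quad\text{subject to}\quad A_t\mathbb E[S(u_t(\boldsymbol\xi,x))]\ni b_t,\quad t=1,\dots,T, \tag{1.1}
$$

where $A_t\in\mathbb R^{m\times n}$, $b_t\in\mathbb R^m$ and, with $e=(1,\dots,1)$,

$$
S(u)=\operatorname{argmax}_s\{\langle u,s\rangle\mid \langle e,s\rangle\le1,\ s\ge0\}. \tag{1.2}
$$

The random vector $\boldsymbol\xi$ has Borel distribution $P$ on $\Xi\subseteq\mathbb R^\ell$. The expectation is Aumann's [2]: it consists of the means of all integrable functions $s$ with $s(\xi)\in S(u_t(\xi,x))$ for $P$-almost every $\xi$.

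As in the convergence theorem of Chen, Sun and Wets [5], we assume throughout that $X\subseteq\mathbb R^\nu$ is compact and that the utilities $u_t:\Xi\times X\to\mathbb R^n$ are continuous and bounded. The objective $f$, a convex quadratic in [5], may be any continuous function.

Pang, Su and Lee [13] described the choices (1.2) by a linear complementarity problem (LCP). Its regularization in [5] is

$$
0\le z\perp Mz+\varepsilon z+q\ge0,\qquad 
z=\begin{pmatrix}s\\ \gamma\end{pmatrix},\quad 
M=\begin{pmatrix}0&e\\-e^\top&0\end{pmatrix},\quad 
q=\begin{pmatrix}-u\\1\end{pmatrix}. \tag{1.3}
$$

For $\varepsilon>0$ there is a unique solution $z^\varepsilon(q)$; see Lemma 2.1. We write $s_t^\varepsilon(\xi,x)$ for its $s$-component at $q=q_t(\xi,x):=(-u_t(\xi,x),1)$. Given an iid sample $\xi^1,\xi^2,\dots$ from $P$, set

$$
g_t^\varepsilon(x)=A_t\mathbb E[s_t^\varepsilon(\boldsymbol\xi,x)]-b_t,\qquad 
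g_{t,N}^\varepsilon(x)=A_t\frac1N\sum_{i=1}^Ns_t^\varepsilon(\xi^i,x)-b_t .
$$

Fix $c>0$, $\tau\in(0,\frac12)$ and tolerances $r(\varepsilon)\ge0$ with $r(\varepsilon)\to0$ as $\varepsilon\downarrow0$. The regularized problem and its sample average approximation (SAA) minimize $f$ over, respectively,

$$
\begin{aligned}
D^\varepsilon&=\{x\in X\mid \|g_t^\varepsilon(x)\|\le r(\varepsilon),\ t=1,\dots,T\},\\
D_N^\varepsilon&=\{x\in X\mid \|g_{t,N}^\varepsilon(x)\|\le r(\varepsilon)+cN^{-\tau},\ t=1,\dots,T\}.
\end{aligned}
$$

Let $D$, $X^*$ and $v^*$ be the feasible set, solution set and optimal value of (1.1), and let $X_N^\varepsilon$ and $v_N^\varepsilon$ be the solution set and optimal value of the SAA problem. Write $\operatorname{ex}(V,U)=\sup_{v\in V}d(v,U)$ for the excess of $V$ over $U$.

The main theorem of [5], Theorem 3.7 there, assumes that $D^\varepsilon$ comes arbitrarily close to $X^*$ and that the utilities are Lipschitz in $x$ (Assumptions 1 and 2 below). It asserts that, almost surely (a.s.), the SAA problems are solvable for small $\varepsilon$ and large $N$, and

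$$
\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ \operatorname{ex}(X_N^\varepsilon,X^*)=0. \tag{1.4}
$$

The inner limit is written as an ordinary limit in [5]. The argument there bounds the upper limit, and Section 4 shows that the ordinary one need not exist.

The proof in [5] treats the two limits separately. For $\varepsilon\downarrow0$, it bounds $z^\varepsilon$ through a closed form expression, identifies the graphical outer limit, and carries this limit through the expectation. For $N\to\infty$, it uses a uniform law of large numbers and a functional central limit theorem to obtain Hausdorff convergence of the feasible sets. Each stage ends with a stability theorem from parametric optimization [4]. The scheme was later adapted to pricing by Sun, Su and Chen [15] and to distributionally robust models by Jiang and Chen [9], whose analysis also has two stages. General results cover parts of the problem. Graphical laws of large numbers [10, 12] control the limits of sampled set-valued constraints, and Lew, Bonalli and Pavone [11] treat a fixed single-valued equality constraint with tolerance $cN^{-\tau}$.

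Our contribution is a direct proof of (1.4) that takes both limits in one step. Since $M$ is skew-symmetric, the unregularized LCP is a *linear* system in $z$, and such a system survives weak limits in $L^2$. A weak limit of regularized choices is therefore the selection required in (1.1). Everything else we need about $z^\varepsilon$ comes from one inequality, which gives uniqueness, boundedness and Lipschitz dependence on both $q$ and $\varepsilon$. The dependence on $\varepsilon$ lets us treat it as one more coordinate of $x$ when estimating the sampling error.

The individual tools are classical. The inequality is the usual monotonicity estimate of regularization theory [6]. Weak convergence is a familiar route to semicontinuity of Aumann integrals [1, 16], and exponential bounds on finite nets are standard for SAA [14, Chapter 5]. The use of concentration to secure eventual feasibility also appears in [11]. Beyond elementary analysis, the proof of (1.4) uses only weak sequential compactness of bounded sets in $L^2$, Hoeffding's inequality, the Borel–Cantelli lemma and the scalar strong law of large numbers.

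The complete proof consists of Lemmas 2.1, 2.2, 3.1 and Theorem 3.2. Section 2 also gives a brief proof of graphical convergence of $q\mapsto z^\varepsilon(q)$. Section 3.2 removes the Lipschitz assumption when $\varepsilon$ follows a prescribed sequence. Section 4 contains the example. All norms are Euclidean, and $u_+$ is the componentwise positive part of $u$.

## 2. Solutions of the regularized LCP and their limits

In this section, all vectors $q,q',q^k$ have last component $1$. Since $\langle z,Mz\rangle=0$, for every $\varepsilon\ge0$ problem (1.3) is equivalent to

$$
z\ge0,\qquad Mz+\varepsilon z+q\ge0,\qquad \langle q,z\rangle=-\varepsilon\|z\|^2. \tag{2.1}
$$

Let $Z(q)$ be the solution set for $\varepsilon=0$, and let $h(u)=\max\{0,u_1,\dots,u_n\}$ be the optimal value in (1.2). For $\varepsilon=0$, system (2.1) says that $s$ is feasible in (1.2) and $\langle u,s\rangle=\gamma\ge h(u)$. Hence

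$$
Z(q)=S(u)\times\{h(u)\}. \tag{2.2}
$$

This set is nonempty, and its elements satisfy $\|z\|^2\le1+\|u\|^2=\|q\|^2$.

**Lemma 2.1.** *For $\varepsilon>0$, problem (1.3) has a unique solution $z^\varepsilon(q)$. For all $q,q'$ and $\varepsilon,\varepsilon'>0$,*

$$
\|z^\varepsilon(q)\|\le2\|q\|,\qquad 
\varepsilon\|z^\varepsilon(q)-z^{\varepsilon'}(q')\|\le\|q-q'\|+2\|q'\|\,|\varepsilon-\varepsilon'|. \tag{2.3}
$$

*Proof.* Problem (1.3) amounts to $\varepsilon s=(u-\gamma e)_+$ and $\varepsilon\gamma=(\langle e,s\rangle-1)_+$. After eliminating $s$, the right side of the second equation is continuous, nonnegative and nonincreasing in $\gamma\ge0$. The intermediate value theorem gives a solution.

Now let $z$ and $z'$ be solutions for $(q,\varepsilon)$ and $(q',\varepsilon')$, where we allow $\varepsilon'=0$. Put $w=Mz+\varepsilon z+q$ and $w'=Mz'+\varepsilon'z'+q'$. By complementarity and skew-symmetry,

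$$
0\ge\langle z-z',w-w'\rangle=\varepsilon\|z-z'\|^2+\langle z-z',\,q-q'+(\varepsilon-\varepsilon')z'\rangle .
$$

Consequently,

$$
\varepsilon\|z-z'\|\le\|q-q'\|+|\varepsilon-\varepsilon'|\,\|z'\|. \tag{2.4}
$$

Taking $(q',\varepsilon')=(q,\varepsilon)$ proves uniqueness. Taking $(q',\varepsilon')=(q,0)$ gives $\|z\|\le2\|z'\|\le2\|q\|$. Inserting the bound $\|z^{\varepsilon'}(q')\|\le2\|q'\|$ in (2.4) completes (2.3). □

In particular, each $s_t^\varepsilon$ is continuous and bounded on $\Xi\times X$, so the expectations above exist and $D_N^\varepsilon$ is compact.

When $q^k\to q$ and $\varepsilon_k\to0$, the solutions $z^{\varepsilon_k}(q^k)$ may oscillate among tied products, so dominated convergence does not apply to them directly. Weak convergence avoids this difficulty.

**Lemma 2.2.** *On any probability space, let $q^k$ be uniformly bounded random vectors with $q^k\to q$ a.s., and let $0<\varepsilon_k\to0$. Then a subsequence of $z^k=z^{\varepsilon_k}(q^k)$ converges weakly in $L^2$ to a random vector $z$ with $z\in Z(q)$ a.s.*

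*Proof.* By (2.3) the $z^k$ are uniformly bounded, so along a subsequence they converge weakly to some $z$. Also $q^k\to q$ and $\varepsilon_kz^k\to0$ strongly in $L^2$. Weak limits preserve nonnegativity, as one sees by testing against indicator functions. Thus (2.1) gives

$$
z\ge0\ \text{ and }\ Mz+q\ge0\quad\text{a.s.},\qquad 
\mathbb E\langle q,z\rangle=\lim_k\mathbb E\langle q^k,z^k\rangle=0 .
$$

The random variable $\langle q,z\rangle=\langle z,Mz+q\rangle$ is nonnegative and has mean zero, so it vanishes a.s. This is (2.1) with $\varepsilon=0$. □

Graphical convergence is not used below. We record it because it is central to [5] and now takes only a few lines.

**Theorem 2.3.** *As mappings of $q$, the functions $z^\varepsilon$ converge graphically to $Z$ as $\varepsilon\downarrow0$. That is:*

*(i) if $0<\varepsilon_k\to0$, $q^k\to q$ and $z^{\varepsilon_k}(q^k)\to z$, then $z\in Z(q)$;*

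*(ii) for each $z\in Z(q)$ there are $q^\varepsilon\to q$ with $z^\varepsilon(q^\varepsilon)\to z$.*

*Proof.* Part (i) is Lemma 2.2 on a one-point space. For (ii), write $z=(s,\gamma)$ and put $\hat s=(1+\varepsilon\gamma)s$, $\hat u=u+\varepsilon\hat s$ and $q^\varepsilon=(-\hat u,1)$. Then

$$
\varepsilon\hat s+\gamma e-\hat u=\gamma e-u,\qquad 
1+\varepsilon\gamma-\langle e,\hat s\rangle=(1+\varepsilon\gamma)(1-\langle e,s\rangle).
$$

So the complementarity conditions for $z$ give $z^\varepsilon(q^\varepsilon)=(\hat s,\gamma)$. As $\varepsilon\downarrow0$, this tends to $z$ and $q^\varepsilon\to q$. □

**Remark.** For fixed $\xi$, part (i) passes to the variable $x$ by continuity. Part (ii) does so wherever $u_t(\xi,\cdot)$ is open, meaning that it maps each neighborhood of $x$ in $X$ onto a neighborhood of $u_t(\xi,x)$. Openness should replace the surjectivity assumed in [5, Theorem 3.2]. Surjectivity onto $\mathbb R^n$ is impossible on a compact $X$, and insufficient without compactness: for $n=1$, $X=\mathbb R$ and $u=x^2(x-1)$, every $s^\varepsilon$ vanishes for $x\le1$, although $S(u(0))=[0,1]$.

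## 3. Convergence of the sampled regularized problems

Let $K$ be a common bound for the norms $\|q_t(\xi,x)\|$. The following are the assumptions of [5], except that $\kappa$ is required there to be square integrable.

**Assumption 1.** *For each $\delta>0$ and all sufficiently small $\varepsilon>0$, the set $D^\varepsilon$ contains a point within distance $\delta$ of $X^*$.*

In particular, $X^*$ and $D$ are nonempty.

**Assumption 2.** *There is a $P$-integrable function $\kappa\ge0$ such that, for $P$-almost every $\xi$,*

$$
\|u_t(\xi,x)-u_t(\xi,x')\|\le\kappa(\xi)\|x-x'\|\qquad\text{for all }x,x'\in X\text{ and all }t .
$$

### 3.1. Convergence of the solution sets

We first estimate the sampling error for all $x$ and $\varepsilon$ at once.

**Lemma 3.1.** *Under Assumption 2, a.s. there is an $N_0$ such that*

$$
\|g_{t,N}^\varepsilon(x)-g_t^\varepsilon(x)\|\le cN^{-\tau}\qquad
\text{for all }t,\ N\ge N_0,\ (x,\varepsilon)\in X\times[1/N,1]. \tag{3.1}
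$$

*Proof.* Fix $\theta\in(\tau,\frac12)$. For $p=(x,\varepsilon)$, let $\phi(\xi,p)$ be one coordinate of one of the vectors $s_t^\varepsilon(\xi,x)$, and set

$$
\Delta_N(p)=\frac1N\sum_{i=1}^N\phi(\xi^i,p)-\mathbb E[\phi(\boldsymbol\xi,p)].
$$

There are finitely many such $\phi$, so it suffices to show that a.s. $\Delta_N=O(N^{-\theta})$ uniformly on $X\times[1/N,1]$.

Hoeffding's inequality [8] states that the average of $N$ iid variables with values in $[-B,B]$ deviates from its mean by more than $\lambda$ with probability at most $2\exp(-N\lambda^2/(2B^2))$. Since $|\phi|\le2K$, every nonrandom $p\in X\times(0,\infty)$ satisfies

$$
\operatorname{Prob}\{|\Delta_N(p)|>N^{-\theta}\}\le2\exp\big(-N^{1-2\theta}/(8K^2)\big). \tag{3.2}
$$

Choose a nonrandom $N^{-2}$-net $G_N\subseteq X\times[1/N,1]$ with $O(N^{2\nu+2})$ points. The bound (3.2) remains summable in $N$ after multiplication by $|G_N|$. By the Borel–Cantelli lemma, a.s. $|\Delta_N|\le N^{-\theta}$ on $G_N$ for all large $N$.

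Given $p\in X\times[1/N,1]$, take $p'\in G_N$ with $\|p-p'\|\le N^{-2}$. By (2.3) and Assumption 2, $|\phi(\xi,p)-\phi(\xi,p')|\le(\kappa(\xi)+2K)/N$ for all $\xi$ outside one $P$-null set. Hence a.s., for all large $N$ and all such $p$,

$$
|\Delta_N(p)|\le N^{-\theta}+\frac1N\Big(\frac1N\sum_{i=1}^N\kappa(\xi^i)+\mathbb E[\kappa(\boldsymbol\xi)]+4K\Big).
$$

The term in parentheses is a.s. bounded by the strong law of large numbers. □

We can now prove the main theorem.

**Theorem 3.2.** *In the setting of Section 1, suppose Assumptions 1 and 2 hold. Then there is a nonrandom $\bar\varepsilon>0$ such that the following statements hold on a single event of probability one.*

*(i) There is an $N_0$ such that $X_N^\varepsilon\ne\emptyset$ whenever $0<\varepsilon\le\bar\varepsilon$ and $N\ge\max\{N_0,1/\varepsilon\}$.*

*(ii) The solution sets and optimal values satisfy*

$$
\lim_{\varepsilon\downarrow0}\ \sup_{N\ge1/\varepsilon}\ \big(\operatorname{ex}(X_N^\varepsilon,X^*)+|v_N^\varepsilon-v^*|\big)=0 .
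$$

*In particular, (1.4) holds.*

*Proof.* By Assumption 1, choose $\bar\varepsilon\le1$ with $D^\varepsilon\ne\emptyset$ for $0<\varepsilon\le\bar\varepsilon$. Fix a sample for which (3.1) holds. For $\varepsilon$ and $N$ as in (i), estimate (3.1) gives $D^\varepsilon\subseteq D_N^\varepsilon$. Thus $D_N^\varepsilon$ is nonempty and compact, which proves (i).

For (ii), consider $\varepsilon_k\to0$, $N_k\ge1/\varepsilon_k$ and $x^k\in X_{N_k}^{\varepsilon_k}$ with $x^k\to\bar x$. Since $X$ is compact and $f$ is continuous, it suffices to show that every such $\bar x$ lies in $X^*$.

*Feasibility.* Fix $t$. By (3.1), for large $k$,

$$
\|g_t^{\varepsilon_k}(x^k)\|\le r(\varepsilon_k)+2cN_k^{-\tau}\to0 .
$$

Apply Lemma 2.2 on $(\Xi,P)$ to $q_t(\cdot,x^k)\to q_t(\cdot,\bar x)$. By (2.2), the $s$-component of the weak limit is a selection of $S(u_t(\cdot,\bar x))$. Means converge under weak convergence, so $A_t\mathbb E[s]=b_t$. As $t$ was arbitrary, $\bar x\in D$.

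*Optimality.* Assumption 1 provides, for large $k$, points $y^k\in D^{\varepsilon_k}\subseteq D_{N_k}^{\varepsilon_k}$ with $d(y^k,X^*)\to0$. Then $f(x^k)\le f(y^k)$, and $f(y^k)\to v^*$ because $f$ is uniformly continuous on $X$. Hence $f(\bar x)\le v^*$, and $\bar x\in X^*$. □

### 3.2. Convergence along a prescribed sequence

If the regularization parameters are fixed in advance, neither Assumption 2 nor the restriction $N\ge1/\varepsilon$ is needed. The feasibility part of this supplement is close to the graphical laws of large numbers in [10, 12]. We derive it from Lemma 2.2 and two classical facts about separable metric spaces:

- The empirical distributions $P_N$ of an iid sample from $P$ a.s. converge weakly to $P$ [7, Theorem 11.4.1].
- If distributions $P_N$ converge weakly to $P$, then on some probability space there are random elements $\eta^N$ and $\eta$ with these distributions such that $\eta^N\to\eta$ a.s. [7, Theorem 11.7.2].

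**Theorem 3.3.** *In the setting of Section 1, suppose Assumption 1 holds, and let $0<\varepsilon_N\to0$ be a nonrandom sequence. Then a.s. $X_N^{\varepsilon_N}\ne\emptyset$ for all large $N$, $\operatorname{ex}(X_N^{\varepsilon_N},X^*)\to0$ and $v_N^{\varepsilon_N}\to v^*$.*

*Proof.* For large $N$, choose nonrandom $y^N\in D^{\varepsilon_N}$ with $d(y^N,X^*)\to0$. Estimate (3.2) did not use Assumption 2. Applying it at the single point $(y^N,\varepsilon_N)$, the Borel–Cantelli lemma shows that a.s. $y^N\in D_N^{\varepsilon_N}$ for all large $N$. Fix a sample for which this holds and $P_N\to P$ weakly. Solvability and the optimality step are as in Theorem 3.2. It remains to show that $\bar x\in D$ whenever points $x^N\in D_N^{\varepsilon_N}$ converge to $\bar x$ along a subsequence.

Fix $t$ and take $\eta^N\to\eta$ as above. Along the subsequence, $q_t(\eta^N,x^N)\to q_t(\eta,\bar x)$ a.s. by continuity, and

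$$
A_t\mathbb E[s_t^{\varepsilon_N}(\eta^N,x^N)]-b_t=g_{t,N}^{\varepsilon_N}(x^N)\to0 .
$$

Lemma 2.2 yields a random vector $z=(s,\gamma)$ with $z\in Z(q_t(\eta,\bar x))$ a.s. and $A_t\mathbb E[s]=b_t$. For $\varepsilon=0$, system (2.1) is linear in $z$ with coefficients that are bounded functions of $\eta$. So $\mathbb E[z\mid\eta]$ satisfies it too and has the same mean. Its $s$-component is a Borel function of $\eta$, and this function is the selection required in (1.1). □

## 4. A demand model with one product

The following example explains the upper limit in (1.4).

**Example 4.1.** Take $T=m=n=1$, $A_1=1$, $b_1=0$ and $r(\varepsilon)=\varepsilon$. Let $\boldsymbol\xi=\pm1$ with equal probabilities, and set

$$
X=\{x\in\mathbb R^2\mid0\le x_2\le x_1\le1\},\qquad f(x)=-x_1,\qquad u(\xi,x)=x_1+\xi x_2 .
$$

If $x\ne0$, the consumers with $\xi=1$ buy the product, so $D=X^*=\{0\}$. Also $0\in D^\varepsilon$ for every $\varepsilon$, and Assumption 2 holds with $\kappa=\sqrt2$. Thus all the hypotheses of [5, Theorem 3.7] are satisfied.

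By (1.3), $s^\varepsilon=u/\varepsilon$ for $0\le u\le\varepsilon$, and $s^\varepsilon=(1+\varepsilon u)/(1+\varepsilon^2)>1$ for $u>\varepsilon$. Let $\mu_N=\frac1N\sum_{i=1}^N\xi^i$. Almost surely $\mu_N\to0$ and, by recurrence of the simple random walk, $\mu_N$ takes each sign infinitely often. Fix such a sample and any $\varepsilon\in(0,\frac12)$, and put $\rho_N=\varepsilon+cN^{-\tau}$.

If $x_1+x_2>\varepsilon$, the sampled share is at least $(1+\mu_N)/2$, which exceeds $\rho_N$ for large $N$. Otherwise it equals $(x_1+\mu_Nx_2)/\varepsilon$. Hence, for large $N$,

$$
D_N^\varepsilon=\{x\in X\mid x_1+\mu_Nx_2\le\varepsilon\rho_N\}.
$$

Here the condition $x_1+x_2\le\varepsilon$ is redundant, because the displayed inequality gives $x_1+x_2\le2\varepsilon\rho_N/(1-|\mu_N|)\to2\varepsilon^2<\varepsilon$. The unique minimizer is

$$
\varepsilon\rho_N\,(1,0)\quad\text{if }\mu_N>0,\qquad\qquad 
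\frac{\varepsilon\rho_N}{1+\mu_N}\,(1,1)\quad\text{if }\mu_N<0 .
$$

So $\operatorname{ex}(X_N^\varepsilon,X^*)$ has both $\varepsilon^2$ and $\sqrt2\,\varepsilon^2$ as cluster values. Almost surely, its limit as $N\to\infty$ exists for no $\varepsilon\in(0,\frac12)$.

## 5. Concluding remarks

The convergence of the SAA regularized method rests on two consequences of skew-symmetry: the estimate (2.4) and the linearity of (2.1) at $\varepsilon=0$. The closed form solution of [5] remains useful for computation, but the convergence proof does not require it.

It is remarked in [5] that the limits in $\varepsilon$ and $N$ cannot in general be taken together. For bounded continuous utilities and under Assumption 1, we have shown that they can be taken together along any nonrandom sequence $\varepsilon_N\to0$. If Assumption 2 also holds, they can be taken together throughout the region $N\ge1/\varepsilon$, even when $\varepsilon$ is chosen after the sample has been seen. We make no claim about sample-dependent choices with $\varepsilon<1/N$, or about unbounded utilities.

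## References

[1] Z. Artstein, A note on Fatou's lemma in several dimensions, J. Math. Econom., 6 (1979), pp. 277–282.

[2] R.J. Aumann, Integrals of set-valued functions, J. Math. Anal. Appl., 12 (1965), pp. 1–12.

[3] S.T. Berry and A. Pakes, The pure characteristics demand model, Internat. Econom. Rev., 48 (2007), pp. 1193–1225.

[4] J.F. Bonnans and A. Shapiro, Perturbation Analysis of Optimization Problems, Springer, New York, 2000.

[5] X. Chen, H. Sun and R.J-B Wets, Regularized mathematical programs with stochastic equilibrium constraints: Estimating structural demand models, SIAM J. Optim., 25 (2015), pp. 53–75. Statements and numbering are cited from the manuscript of 14 July 2014.

[6] R.W. Cottle, J.-S. Pang and R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[7] R.M. Dudley, Real Analysis and Probability, Cambridge University Press, Cambridge, 2002.

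[8] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[9] J. Jiang and X. Chen, Pure characteristics demand models and distributionally robust mathematical programs with stochastic complementarity constraints, Math. Program., 198 (2023), pp. 1449–1484.

[10] T. Le, Graphical stability of set-valued integrals under measure perturbations, arXiv:2607.19035, 2026.

[11] T. Lew, R. Bonalli and M. Pavone, Sample average approximation for stochastic programming with equality constraints, arXiv:2206.09963, 2022.

[12] V.I. Norkin and R.J-B Wets, On a strong graphical law of large numbers for random semicontinuous mappings, Vestnik St. Petersburg Univ., Ser. 10, no. 3 (2013), pp. 102–111.

[13] J.-S. Pang, C.-L. Su and Y.-C. Lee, A constructive approach to estimating pure characteristics demand models with pricing, Oper. Res., 63 (2015), pp. 639–659.

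[14] A. Shapiro, D. Dentcheva and A. Ruszczyński, Lectures on Stochastic Programming: Modeling and Theory, SIAM, Philadelphia, 2009.

[15] H. Sun, C.-L. Su and X. Chen, SAA-regularized methods for multiproduct price optimization under the pure characteristics demand model, Math. Program., 165 (2017), pp. 361–389.

[16] N.C. Yannelis, On the upper and lower semicontinuity of the Aumann integral, J. Math. Econom., 19 (1990), pp. 373–389.
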